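\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\krank}{kruskal}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
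\newcommand{\bz}{\mathbf{z}}
\newcommand{\us}{\mathbf{u}^\star}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Is}{\mathcal{I}^\star}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}
\title{A Sharp Binomial Law for Safe Squeezing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe squeezing shrinks an $\ell_\infty$-penalized least-squares problem by detecting the entries of its solution that have maximal magnitude. For an $m\times n$ dictionary of Kruskal rank $m$, Elvira and Herzet proved that the dual solution reveals at least $n-m+1$ such entries. We show that, for every such dictionary and an observation of uniformly distributed direction, the number of revealed entries stochastically dominates $n-m+1+\Bin(m-1,\tau)$, where $\tau$ is the normalized penalty. For each $m$ and $\tau$, no stochastically larger law can replace the binomial one. The proof rests on a conservation law for projections onto polyhedra. We also give guarantees for safe spheres of positive radius, where the bound $n-m+1$ does not apply. They involve no margin condition, and cover arbitrary dictionaries with Gaussian observations as well as log-concave random dictionaries with arbitrary observations.
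\end{abstract}

\begin{IEEEkeywords}
antisparse coding, safe squeezing, safe screening, projection onto polyhedra, stochastic domination.
\end{IEEEkeywords}

\section{Introduction}

Convex penalties are valued for the structure that they impose on the solution of an inverse problem. The same structure has a computational use, since every part of it that is known in advance removes some unknowns. The benefit depends on how much of the structure can be certified.

This paper addresses that question for the ``antisparse'' problem
\begin{equation}\label{eq:primal}
\bx^\star\in\arg\min_{\bx\in\R^n}\ \tfrac12\|\by-\A\bx\|_2^2+\lambda\|\bx\|_\infty ,
\end{equation}
where $\A\in\R^{m\times n}$, $\by\in\R^m$ and $\lambda>0$. It is used, \textit{e.g.}, for peak-power reduction \cite{StuderLarsson} and nearest neighbor search \cite{Jegou}. Its solutions have many ``saturated'' entries, that is, entries of magnitude $\|\bx^\star\|_\infty$. Adapting the safe screening principle of \cite{ElGhaoui}, Elvira and Herzet \cite{EH} proposed to detect these entries and to merge them into one variable. Their main result \cite[Th.~1]{EH} has two parts. First, entry $i$ is saturated whenever the $i$th column of $\A$ is not orthogonal to the dual solution $\us$. Second, at least $n-m+1$ columns have this property if $\A$ has Kruskal rank $m$. Their practical test \cite[Th.~2]{EH} replaces $\us$ by a ``safe sphere'' that contains it.

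Later work has mostly sought smaller safe regions. The GAP sphere \cite{Fercoq} used in \cite{EH} has been refined into the dynamic Sasvi region \cite{Yamada}, the H\"older dome \cite{Dome} and the RYU ball \cite{RYU}. The number of detected entries has received less attention. To our knowledge, $n-m+1$, which also appears in \cite{Fuchs} and \cite[Lemmas~1 and~2]{Studer}, is still the only count available for general dictionaries. It has two weaknesses. It ignores $\lambda$, although the experiments of \cite{EH} show larger savings for larger penalties. It also concerns a sphere of radius zero, and the usual extension to positive radii depends on the smallest margin of the unknown solution, see \cite{Ndiaye}.

We address both points. Our contributions are the following.
\begin{itemize}
\item For every dictionary of Kruskal rank $m$ and an observation of uniform direction, the count $n-m+1$ improves to $n-m+1+\Bin(m-1,\tau)$ in the stochastic order, where $\tau$ is the normalized penalty. This is optimal for every $m$ and $\tau$ (Theorem~\ref{th:main}). No improvement can hold for all observations.
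\item The same gain, of about $m\lambda/\lmax$ entries, holds with high probability in terms of the ratio $\lambda/\lmax$ of the observation at hand, even when $\lambda$ is tuned to the observation (Theorem~\ref{th:ratio}).
\item For safe spheres of radius $r>0$, we bound the expected number of undetected entries with a loss that is linear in $r$ and free of any margin (Theorems~\ref{th:radius} and~\ref{th:random}).
\end{itemize}

Our analysis studies the face of the dual feasible set onto which $\by$ projects. This viewpoint comes from the literature on degrees of freedom \cite{TT,Vaiter}. There, Stein's identity expresses the mean dimension of the face for Gaussian observations, and a bound on the mean of the same order as ours can be read from it. Variances are studied in \cite{BZ}, and asymptotic analyses for Gaussian dictionaries are developed in \cite{TAH}. For cones, concentration of the face dimension follows from Steiner formulas \cite{MT}, from which we borrow the idea of dilating the normal component of a projection. The binomial weights themselves are those of the classical Steiner formula for a ball. The new point is that this law is extremal among all dictionaries.

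Section~\ref{sec:not} fixes the notations. Section~\ref{sec:count} counts the entries revealed by the dual solution, and Section~\ref{sec:radius} treats spheres of positive radius. Section~\ref{sec:concl} concludes. The proofs are gathered in the appendices.

\section{Notations}\label{sec:not}

The $i$th entry of $\bx$ is $\bx(i)$. The $i$th column, or ``atom'', of $\A$ is $\ba_i$, and $\A_\cJ$ collects the atoms indexed by $\cJ$. We write $\krank(\A)=m$ if any $m$ atoms are linearly independent. The spectral norm is $\|\A\|$, the relative interior of a convex set $\cF$ is $\ri\cF$, and $\ind\{\cdot\}$ is an indicator.

The symbol $\Bin(N,p)$ stands for a binomial variable with $N$ trials and success probability $p$. We write $X\preceq Y$, or $Y\succeq X$, if $\Pb(X\ge\ell)\le\Pb(Y\ge\ell)$ for all $\ell$. A random vector is called \emph{spherical} if it is almost surely nonzero and its law is invariant under orthogonal maps.

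\section{Counting saturated entries}\label{sec:count}

\subsection{Working hypotheses}

We assume that $n\ge m\ge2$ and that no atom is zero. We do not require \eqref{eq:primal} to have a unique minimizer, and we let $\Is$ be the set of indices that are saturated in all minimizers. The dual solution $\us$ is the Euclidean projection of $\by$ onto the polyhedron
\[
\cU\triangleq\{\bu\in\R^m:\|\A\T\bu\|_1\le\lambda\}.
\]
By duality (see \cite[App.~B]{EH}), $\bx$ solves \eqref{eq:primal} if and only if
\begin{equation}\label{eq:kkt}
\A\bx=\by-\us\quad\text{and}\quad \bx\T\A\T\us=\lambda\|\bx\|_\infty .
\end{equation}
The minimizers are nonzero exactly when $\lambda<\lmax(\by)\triangleq\|\A\T\by\|_1$, that is, when $\by\notin\cU$.

Theorems~\ref{th:main} and~\ref{th:ratio} are stated for a fixed dictionary and a spherical observation. The pairs $(\mathbf R\A,\by)$ and $(\A,\mathbf R\T\by)$ define the same problem for any orthogonal $\mathbf R$. Both theorems therefore apply as well to a \emph{fixed} observation and a uniformly rotated dictionary. This includes Gaussian dictionaries, after conditioning on $\A\T\A$.

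\subsection{Dimensionality reduction and faces of the dual set}

Define
\[
\cJ\triangleq\{i:\ba_i\T\us=0\},\qquad K\triangleq\rank(\A_\cJ).
\]
The entries revealed by \cite[Th.~1]{EH} are those outside $\cJ$, and merging them leaves $\card(\cJ)+1$ unknowns. The next lemma collects standard facts in the form that we need.

\begin{lemma}\label{lem:face}
Let $\lambda<\lmax(\by)$, and let $\cF$ be the face of $\cU$ with $\us\in\ri\cF$. Then $K=m-1-\dim\cF$. Moreover:
\begin{enumerate}
\item[(i)] If $\krank(\A)=m$, then $\card(\cJ)=K$, so that exactly $n-m+1+\dim\cF$ entries are revealed.
\item[(ii)] If the minimizer is unique, then $\card(\Is)\ge n-K$.
\item[(iii)] For $\by$ outside a finite union of hyperplanes depending on $(\A,\lambda)$, $\Is$ is the complement of $\cJ$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cells}. The count of \cite{EH} thus amounts to the inequality $\dim\cF\ge0$. It cannot be improved for all $\by$, whatever the dictionary and the ratio $\lambda/\lmax$. Indeed, if $\krank(\A)=m$ then $\cU$ is a polytope. Along a normal ray issued from one of its vertices we have $\dim\cF=0$, while $\lambda/\lmax(\by)$ takes every value in $(0,1)$. The proper question is therefore how $\dim\cF$ is distributed over the directions of $\by$.

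\subsection{The binomial law}

Let $L\triangleq\max_{\|\bz\|_2=1}\|\A\T\bz\|_1\le\sqrt n\,\|\A\|$. Then $\varrho L$ is the smallest penalty that sets the solution to zero for all observations of norm $\varrho$. Our main result reads as follows.

\begin{theorem}[Binomial law]\label{th:main}
Let $\A$ be any dictionary, let $\by$ be uniform on the sphere of radius $\varrho>0$, and let $\tau\triangleq\lambda/(\varrho L)\in(0,1)$. Then
\begin{equation}\label{eq:dom}
K\preceq\Bin(m-1,1-\tau),
\end{equation}
and the same holds conditionally on $\lambda<\lmax(\by)$. In particular, if $\krank(\A)=m$,
\begin{equation}\label{eq:count}
\card(\Is)\ \ge\ \card\{i:\ba_i\T\us\ne0\}\ \succeq\ n-m+1+\Bin(m-1,\tau).
\end{equation}
Conversely, for every $m\ge2$ and $\tau\in(0,1)$, there is a sequence of dictionaries with unit-norm atoms and Kruskal rank $m$ along which $n-\card(\Is)$ converges in law to $\Bin(m-1,1-\tau)$.
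\end{theorem}

The proof is in Appendices~\ref{app:flux} to~\ref{app:sharp}. The bound \eqref{eq:dom} is not asymptotic, and it needs no incoherence or conditioning assumption. By Lemma~\ref{lem:face}(ii), the lower bound on $\card(\Is)$ persists if the Kruskal hypothesis is replaced by almost sure uniqueness of the minimizer.

The extremal dictionaries are those for which $\cU$ is close to a ball. The proof quantifies this for the mean: if $\|\A\T\bz\|_1\ge L\|\bz\|_2/\kappa$ for all $\bz$, and $\kappa\tau<1$, then
\begin{equation}\label{eq:twosided}
(m-1)(1-\kappa\tau)-1\ \le\ \E K\ \le\ (m-1)(1-\tau).
\end{equation}

\subsection{Dependence on the ratio $\lambda/\lmax$}

Theorem~\ref{th:main} compares $\lambda$ with the largest value of $\lmax$ on the sphere. We now compare it with the value at the observation itself, through
\[
p(\by)\triangleq\max\bigl(0,\,1-\lambda/\lmax(\by)\bigr).
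\]

\begin{theorem}\label{th:ratio}
Let $\A$ be any dictionary, let $\by$ be spherical, and let $t>0$.
\begin{enumerate}
\item[(i)] If $\lambda>0$ is fixed, then for all $\gamma\ge1$,
\begin{equation}\label{eq:mgf}
\E\left[\frac{\gamma^K}{\bigl(1+(\gamma-1)p(\by)\bigr)^{m-1}}\right]\le1 .
\end{equation}
Consequently $\E K\le(m-1)\,\E p(\by)$ and $\Pb\bigl(K\ge(m-1)p(\by)+t\bigr)\le \exp(-2t^2/(m-1))$.
\item[(ii)] If $\lambda=\tau\lmax(\by)$ with $\tau\in(0,1)$ fixed, then, with $z=2t^2/m$,
\begin{equation}\label{eq:tuned}
\Pb(K=m-1)\le(1-\tau)^{m-1},\qquad
\Pb\bigl(K+1\ge m(1-\tau)+t\bigr)\le\frac4{1-\tau}\cdot\frac z{\exp(z)-1}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:mgf} and~\ref{app:tuned}. The first bound in \eqref{eq:tuned} shows that the count $n-m+1$ is attained only with exponentially small probability. As an illustration, take $m=100$, $n=150$, $\lambda/\lmax=0.8$ and a Gaussian observation, as in one of the benchmarks of \cite{EH}. The earlier guarantee is $51$ entries. With $t=23$, \eqref{eq:tuned} guarantees $109$ entries with probability at least $0.99$, for every dictionary of Kruskal rank $m$.

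\section{Safe spheres of positive radius}\label{sec:radius}

A sphere with center $\bc$ and radius $r$ is safe if $\|\us-\bc\|_2\le r$. The test of \cite[Th.~2]{EH} then detects every $i$ with $|\ba_i\T\bc|>r\|\ba_i\|_2$. Let $M$ be the number of indices that it leaves undetected. Each of them satisfies
\begin{equation}\label{eq:missed}
|\ba_i\T\us|\le2r\|\ba_i\|_2 .
\end{equation}
Our upper bounds on $M$ use only \eqref{eq:missed}. The sphere may thus depend on the data in any way. It can for instance be the GAP sphere or the RYU ball at an iterate of any solver.

\subsection{Arbitrary dictionaries}

When $r=0$, the undetected atoms lie in the subspace $\cV$ spanned by $\A_\cJ$ and $\A\bx^\star$, whose dimension is at most $K+1$. The next result shows that, on average, they stay close to $\cV$ when $r>0$. We let $\nu_\delta(d)$ be the largest number of atoms lying at distance less than $\delta$ from a common subspace of dimension $d$.

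\begin{theorem}\label{th:radius}
Let $\A$ be any dictionary with unit-norm atoms, let $\by$ be standard Gaussian, and fix $\lambda>0$ and $r\ge0$. Then
\begin{equation}\label{eq:near}
\E\sum_{i:\,|\ba_i\T\us|\le2r}\dist(\ba_i,\cV)^2\le\sqrt{8/\pi}\;nr .
\end{equation}
Hence, for any safe sphere of radius at most $r$ and any $\delta>0$,
\begin{align}
\E M&\le\|\A\|^2\bigl(1+(m-1)\,\E p(\by)\bigr)+\sqrt{8/\pi}\;nr,\label{eq:frame}\\
\E M&\le\E\,\nu_\delta(K+1)+\sqrt{8/\pi}\;nr/\delta^2 .\label{eq:profile}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:radius}. The function $\nu_\delta$ is a quantitative form of the Kruskal hypothesis, which gives $\nu_\delta(d)=d$ for $d<m$ and small $\delta$. Bound \eqref{eq:frame} needs no such hypothesis. For a unit-norm tight frame we have $\|\A\|^2=n/m$, so the expected \emph{fraction} of detected entries is at least
\[
\bigl(1-\tfrac1m\bigr)\,\E\min\bigl(1,\lambda/\lmax(\by)\bigr)-1.6\,r .
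\]
The radius needed to detect a given fraction of the entries therefore does not shrink with $m$ or $n$, even if some atoms coincide.

\subsection{Random dictionaries}

For random atoms, the factor $\|\A\|^2$ can be removed and the observation can be arbitrary.

\begin{theorem}\label{th:random}
Fix $\by\ne\mathbf 0$ and $\lambda,\rho>0$. Let the atoms be independent, with a common even log-concave density on $\R^m$. Then
\begin{equation}\label{eq:margins}
\E\Bigl[\ind\{\lambda<\lmax(\by)\}\,\card\{i:0<|\ba_i\T\us|\le\rho\}\Bigr]\le n^2\rho/\lambda .
\end{equation}
If the atoms are also spherical (\textit{e.g.}, standard Gaussian), any safe sphere with $r\max_i\|\ba_i\|_2\le\rho$ satisfies
\begin{equation}\label{eq:gauss}
\E\bigl[\ind\{\lambda<\lmax(\by)\}\,M\bigr]\le(m-1)\,\E p(\by)+2n^2\rho/\lambda .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:random}. It conditions on the optimal sign pattern, in the spirit of the smoothed analysis of linear programs in \cite{ST}. Taking $\rho=\varepsilon\lambda/(2n)$ costs at most $\varepsilon n$ entries on average. The scale $\lambda/n$ cannot be enlarged for spheres centered in $\cU$, such as the GAP sphere, when the atoms have comparable norms. Indeed, $\|\A\T\bc\|_1\le\lambda$ implies that at most $\lambda/(r\min_i\|\ba_i\|_2)$ entries pass the test.

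\section{Conclusions}\label{sec:concl}

We have determined the best guarantee, valid for all dictionaries of Kruskal rank $m$, on the law of the number of entries that the dual solution allows one to squeeze. It exceeds $n-m+1$ by a binomial variable with mean $\tau(m-1)$. We have also bounded the loss caused by a safe sphere of positive radius. These results concern the existing test and add nothing to its cost.

One question is left open. When $\lambda=\tau\lmax(\by)$, we obtain the tail bounds \eqref{eq:tuned}, but we have not proved the full domination \eqref{eq:dom}.

\appendices

\section{Cells of the projection and proof of Lemma~\ref{lem:face}}\label{app:cells}

\subsection{Cells and walls}

We recall the structure of the projection onto a polyhedron with nonempty interior. For a nonempty face $\cF$ of $\cU$, including $\cU$ itself, let $\cN(\cF)$ be the normal cone of $\cU$ at the points of $\ri\cF$. Let $\bQ_\cF$ be the orthogonal projector onto the direction space of $\cF$. The kernel of $\bQ_\cF$ is the span of $\cN(\cF)$.

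The sets $\ri\cF+\cN(\cF)$ partition $\R^m$, and $\by$ lies in the set indexed by $\cF$ exactly when $\us\in\ri\cF$. In that case we put $D\triangleq m-\dim\cF$. We call $\cF+\cN(\cF)$ a \emph{cell of type} $D$. On this cell,
\begin{equation}\label{eq:decomp}
\us=\bQ_\cF\by+\bh_\cF,\qquad \bv\triangleq\by-\us=(\bI-\bQ_\cF)\by-\bh_\cF,
\end{equation}
where $\bh_\cF$ is the common value of $(\bI-\bQ_\cF)\bu$ for $\bu\in\cF$. We drop the subscript when the cell is the one containing $\by$.

Each cell is the orthogonal product of $\cF$ and $\cN(\cF)$. The facets of $\cN(\cF)$ are the normal cones of the faces that have $\cF$ as a facet. Hence the facets of the cells are the \emph{walls} $\cG+\cN(\cF)$, where $\cG$ is a facet of $\cF$. Such a wall is a facet of exactly two cells, those of $\cF$ and $\cG$, whose types are consecutive.

A normal $\bom$ to this wall is parallel to $\cF$ and orthogonal to $\cG$, so that $\bQ_\cF\bom=\bom$ and $\bQ_\cG\bom=\mathbf 0$. On the wall we have $\bv\in\cN(\cF)$ and $\us\in\cG$. Therefore
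\begin{equation}\label{eq:wall}
\bom\T\bv=\bom\T\bh_\cF=\bom\T\bQ_\cG\by=0,\qquad
\bom\T\bQ_\cF\by=\bom\T\bh_\cG=\bom\T\by .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:face}}

Let $\bsig=\sign(\A\T\us)$ and $\bs=\A\bsig$. As $\by\notin\cU$, we have $\bs\T\us=\lambda$. Near $\us$, the set $\cU$ is described by $\bs\T\bu+\|\A_\cJ\T\bu\|_1\le\lambda$. Thus
\begin{equation}\label{eq:cone}
\cN(\cF)=\{w(\bs+\A_\cJ\bxi):w\ge0,\ \|\bxi\|_\infty\le1\}.
\end{equation}
The atoms of $\A_\cJ$ are orthogonal to $\us$ and $\bs$ is not. So this cone has dimension $K+1$, that is, $D=K+1$. Since $\A\bx^\star=\bv$ is a nonzero element of the cone, the span of the cone is $\cV$.

(i) We have $K\le m-1$. If $\krank(\A)=m$, then $\cJ$ has fewer than $m$ elements, and the corresponding atoms are independent.

(ii) By \eqref{eq:kkt}, the unsaturated indices belong to $\cJ$. A linear dependence between their atoms would let us move $\bx^\star$ without changing $\A\bx^\star$ or $\|\bx^\star\|_\infty$. There are thus at most $K$ of them.

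(iii) By \eqref{eq:kkt}, all indices outside $\cJ$ are in $\Is$. If $\by$ lies on no wall, then $\bv\in\ri\cN(\cF)$, so $\bv=w(\bs+\A_\cJ\bxi)$ with $w>0$ and $\|\bxi\|_\infty<1$. The vector equal to $w\bxi$ on $\cJ$ and to $w\bsig$ elsewhere satisfies \eqref{eq:kkt}, and it has no saturated entry in $\cJ$. \qed

\section{Proof of Theorems~\ref{th:main} and~\ref{th:ratio}}

The set $\cJ$ is unchanged when $\by$ and $\lambda$ are multiplied by the same positive number. After conditioning on $\|\by\|_2$, we may therefore assume until Appendix~\ref{app:tuned} that $\by$ is uniform on the unit sphere. Hyperplanes then have probability zero. Almost surely, either $\by\notin\cU$ and $K=D-1$, or $\by\in\cU$ and $K=D=0$.

\subsection{A conservation law}\label{app:flux}

Define $\alpha\triangleq\|\bQ\by\|_2^2$ and $\beta\triangleq\by\T\bv$. By \eqref{eq:decomp}, $\by\T\bh=1-\alpha-\beta$.

\begin{lemma}\label{lem:flux}
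For $d=1,\dots,m$,
\begin{equation}\label{eq:flux}
d\;\E\bigl[\alpha\,\ind\{D=d\}+(1-\alpha-\beta)\,\ind\{D=d+1\}\bigr]=(m-d)\;\E\bigl[\beta\,\ind\{D=d\}\bigr].
\end{equation}
Moreover, for every unit vector $\by$,
\begin{equation}\label{eq:vi}
\|\bv\|_2^2\le p(\by)\,\beta,\qquad 0\le\beta\le p(\by)(1-\alpha).
\end{equation}
\end{lemma}

\begin{proof}
Consider the vector field on $\R^m$ given by
\[
\mathbf X(\by)=\begin{cases}
d\,\bQ\by-(m-d)\,\bv&\text{in cells of type }d,\\
d\,\bh&\text{in cells of type }d+1,\\
\mathbf 0&\text{in the other cells.}
\end{cases}
\]
In a cell of type $d$, \eqref{eq:decomp} shows that $\bQ\by$ has divergence $m-d$ and $\bv$ has divergence $d$. In the other cells $\mathbf X$ is constant. Thus $\mathbf X$ is divergence-free inside every cell.

By \eqref{eq:wall}, its normal component takes the same value on both sides of each wall. This value is $d\,\bom\T\by$ between types $d$ and $d+1$, and zero on all other walls. Apply the divergence theorem to the intersection of each cell with the unit ball, and sum over the cells. The wall terms cancel and we get $\E[\by\T\mathbf X(\by)]=0$, which is \eqref{eq:flux}.

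If $\by\in\cU$, then $\bv=\mathbf 0$ and \eqref{eq:vi} is trivial. Otherwise $p(\by)>0$ and $(1-p(\by))\by\in\cU$. The variational inequality of the projection gives $\bv\T\bigl((1-p(\by))\by-\us\bigr)\le0$, which is the first inequality of \eqref{eq:vi} and shows that $\beta>0$. Since $\bQ\bv=\mathbf 0$, we also have
\[
\beta^2=\bigl(\bv\T(\bI-\bQ)\by\bigr)^2\le\|\bv\|_2^2(1-\alpha)\le p(\by)\,\beta\,(1-\alpha).\qedhere
\]
\end{proof}

\subsection{Stochastic domination}

Let $p=1-\tau$. By definition of $L$, we have $p(\by)\le p$ on the sphere. For $0\le j\le m-1$, set
\[
q_j=\E[(1-\alpha)\ind\{D=j+1\}],\qquad e_j=\E[\alpha\,\ind\{D=j+1\}],\qquad B_j=\tbinom{m-1}{j}p^j\tau^{m-1-j}.
\]
Let $\pi_j=q_j+e_j=\Pb(D=j+1)$ and $x_j=q_j/B_j$. We also put $q_m=B_m=x_m=0$.

By \eqref{eq:vi}, $\beta\le p(1-\alpha)$ and $1-\alpha-\beta\ge\tau(1-\alpha)$. Identity \eqref{eq:flux} with $d=j+1$ then gives
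\[
(j+1)(e_j+\tau q_{j+1})\le(m-1-j)\,p\,q_j .
\]
Since $(m-1-j)pB_j=(j+1)\tau B_{j+1}$, this reads
\begin{equation}\label{eq:step}
0\le e_j\le\tau B_{j+1}(x_j-x_{j+1}),\qquad 0\le j\le m-1 .
\end{equation}
In particular $x_0\ge x_1\ge\dots\ge x_m=0$.

Fix $1\le\ell\le m-1$ and let $S=\sum_{j\ge\ell}B_j$. On the one hand,
\[
\sum_{j<\ell}\pi_j\ge\sum_{j<\ell}B_jx_j\ge x_\ell(1-S).
\]
On the other hand, by \eqref{eq:step} and $\tau\le1$,
\[
\sum_{j=\ell}^{m-1}\pi_j\le\sum_{j=\ell}^{m-1}\bigl(B_jx_j+B_{j+1}(x_j-x_{j+1})\bigr)=B_\ell x_\ell+\sum_{j=\ell}^{m-1}B_{j+1}x_j\le x_\ell S .
\]
Hence $(1-S)\sum_{j\ge\ell}\pi_j\le S\sum_{j<\ell}\pi_j$, that is,
\[
\Pb(K\ge\ell,\ \by\notin\cU)\le S\,\Pb(\by\notin\cU).
\]
This is the conditional form of \eqref{eq:dom}. The unconditional form follows because $K=0$ almost surely on $\cU$. Finally, \eqref{eq:count} follows from Lemma~\ref{lem:face}(i), since $m-1-\Bin(m-1,1-\tau)$ has the law of $\Bin(m-1,\tau)$.

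\subsection{Sharpness}\label{app:sharp}

Summing \eqref{eq:flux} over $d$ yields
\begin{equation}\label{eq:mean}
\E K=(m-1)\,\E\beta-\E[\alpha\,\ind\{D\ge1\}].
\end{equation}
Assume that $\|\A\T\bz\|_1\ge L\|\bz\|_2/\kappa$ for all $\bz$, with $\kappa\tau<1$. Then $\cU$ lies in the centered ball of radius $\kappa\tau$. Thus $\by\notin\cU$ and $\beta=1-\by\T\us\ge1-\kappa\tau$. Together with \eqref{eq:vi}, this gives
\begin{equation}\label{eq:pinch}
1-\kappa\tau\le\beta\le(1-\tau)(1-\alpha).
\end{equation}
Equations \eqref{eq:mean} and \eqref{eq:pinch} prove \eqref{eq:twosided}.

Now draw $\ba_1,\ba_2,\dots$ independently and uniformly on the unit sphere, and let $\A_n$ collect the first $n$ of them. Almost surely, $\krank(\A_n)=m$ for all $n\ge m$. The functions $\bz\mapsto\|\A_n\T\bz\|_1/n$ are $1$-Lipschitz. By the law of large numbers on a countable dense set, they almost surely converge to a positive constant, uniformly on the unit sphere. Fix such a realization, and take $\lambda=\tau L$ for each $\A_n$.

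We can then let $\kappa\to1$, so \eqref{eq:pinch} gives $\alpha\to0$ and $\beta\to1-\tau$ uniformly in $\by$. Identity \eqref{eq:flux} becomes
\[
(j+1)\,\tau\,\pi_{j+1}=(m-1-j)(1-\tau)\,\pi_j+o(1),\qquad 0\le j\le m-2,
\]
and $\sum_j\pi_j=1$ for large $n$. The limiting system has the unique solution $(B_j)$, so $\pi_j\to B_j$. By Lemma~\ref{lem:face}(i) and (iii), $n-\card(\Is)=K$ almost surely. This completes the proof of Theorem~\ref{th:main}. \qed

\subsection{Proof of Theorem~\ref{th:ratio}(i)}\label{app:mgf}

Let $\mathbf T_\gamma(\by)\triangleq\us+\gamma\bv=\by+(\gamma-1)\bv$. This map is continuous and equals the identity on $\cU$. It vanishes only at the origin, because $\by\T\bv\ge0$. On a cell of type $D$ it is affine, with linear part $\bM=\bQ+\gamma(\bI-\bQ)$ of determinant $\gamma^D$. For $\by\ne\mathbf 0$, define
\[
\mathbf Y(\by)\triangleq\gamma^D\,\frac{\bM^{-1}\mathbf T_\gamma(\by)}{\|\mathbf T_\gamma(\by)\|_2^m}
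=\gamma^D\,\frac{\bQ\by+\bh/\gamma+\bv}{\|\mathbf T_\gamma(\by)\|_2^m}.
\]
Inside a cell, the Jacobian matrix of $\mathbf Y$ is $\gamma^D\bM^{-1}\mathbf H\bM$, where $\mathbf H$ is the Jacobian matrix of $\bz\mapsto\bz/\|\bz\|_2^m$ at $\mathbf T_\gamma(\by)$. Since $\mathbf H$ has zero trace, $\mathbf Y$ is divergence-free.

On a wall between types $d$ and $d+1$, \eqref{eq:wall} shows that $\bom\T\mathbf Y$ equals $\gamma^d\,\bom\T\by/\|\mathbf T_\gamma(\by)\|_2^m$ on both sides. The flux of $\mathbf Y$ through the unit sphere therefore equals its flux through a small centered sphere inside $\cU$, where $\mathbf Y(\by)=\by/\|\by\|_2^m$. In other words,
\begin{equation}\label{eq:one}
\E[\by\T\mathbf Y(\by)]=1 .
\end{equation}

Write $\eta=\gamma-1$ and $p=p(\by)$. If $D=0$, then $\by\T\mathbf Y(\by)=1$, which is almost surely the value of the integrand in \eqref{eq:mgf}. If $D\ge1$, \eqref{eq:vi} gives $\beta\le p$ and
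\[
\|\mathbf T_\gamma(\by)\|_2^2\le1+2\eta\beta+\eta^2p\beta\le(1+\eta\beta)(1+\eta p).
\]
As $m\ge2$, it follows that
\[
\by\T\mathbf Y(\by)=\gamma^K\,\frac{1+\eta(\alpha+\beta)}{\|\mathbf T_\gamma(\by)\|_2^m}
\ge\gamma^K(1+\eta\beta)^{1-m/2}(1+\eta p)^{-m/2}\ge\gamma^K(1+\eta p)^{1-m}.
\]
With \eqref{eq:one}, this proves \eqref{eq:mgf}.

Equality holds in \eqref{eq:mgf} at $\gamma=1$, and taking the right derivative there gives the bound on $\E K$. Next, Hoeffding's lemma \cite{Hoeffding} states that
\begin{equation}\label{eq:hoeff}
1+(\exp(x)-1)\,p\le\exp(px+x^2/8),\qquad p\in[0,1],\ x\in\R .
\end{equation}
Thus $\E\exp\bigl(x(K-(m-1)p(\by))\bigr)\le\exp((m-1)x^2/8)$ for $x\ge0$. Markov's inequality with $x=4t/(m-1)$ gives the tail bound. \qed

\subsection{Proof of Theorem~\ref{th:ratio}(ii)}\label{app:tuned}

Let $p=1-\tau$. We now rescale each observation so that $\lambda=1$. Then $\cU$ is fixed, and $\by$ is a point of uniform direction on the polyhedral surface
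\[
\Sigma\triangleq\{\by:\|\A\T\by\|_1=1/\tau\}.
\]
Each facet of $\Sigma$ lies in a hyperplane $\{\bg\T\by=1/\tau\}$, where $\bg=\A\boldsymbol\varepsilon$ for some $\boldsymbol\varepsilon\in\{\pm1\}^n$. On this facet, the density of $\by$ with respect to area is
\begin{equation}\label{eq:density}
\frac{\bg\T\by}{S_m\|\bg\|_2\,\|\by\|_2^m},
\end{equation}
where $S_m$ is the area of the unit sphere. Fix $\Gamma>1$ and consider $\Psi(\by,\gamma)\triangleq\mathbf T_\gamma(\by)$ on $\Sigma\times[1,\Gamma]$. We need three properties of this map.

\emph{Injectivity.} The point $\us+\gamma\bv$ projects onto $\us$, so it determines $\us$ and the direction of $\bv$. The convex function $\gamma\mapsto\|\A\T(\us+\gamma\bv)\|_1$ equals $1<1/\tau$ at $\gamma=0$. It therefore takes the value $1/\tau$ only once on $(0,\infty)$. This determines $\by$, and then $\gamma$.

\emph{Range.} The same convexity gives $\|\A\T\Psi\|_1\ge1/\tau$. Writing $\Psi=\gamma\by-(\gamma-1)\us$ gives $\|\A\T\Psi\|_1\le(2\Gamma-1)/\tau$. In polar coordinates, the integral of $\|\bz\|_2^{-m}/S_m$ over the range of $\Psi$ is thus at most $\log(2\Gamma-1)$. Moreover, $\tau\by\in\cU$ implies $\|\bv\|_2\le p\|\by\|_2$, so that $\|\Psi\|_2\le(1+(\gamma-1)p)\|\by\|_2$.

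\emph{Jacobian.} Restrict $\by$ to the intersection of a facet of $\Sigma$ with a set $\ri\cF+\cN(\cF)$. There, $\Psi$ is the polynomial map given by \eqref{eq:decomp}. It acts as $\bM$ on the directions orthogonal to $\bg$, and $\partial_\gamma\Psi=\bv=\bM\bv/\gamma$. Its Jacobian is therefore $\gamma^{K}|\bg\T\bv|/\|\bg\|_2$. Since $\bg\T\us\le\|\A\T\us\|_1=1=\tau\,\bg\T\by$, we have $\bg\T\bv\ge p\,\bg\T\by$.

Changing variables in the integral over the range of $\Psi$, and using \eqref{eq:density}, we obtain
\begin{equation}\label{eq:shell}
p\;\E\int_1^\Gamma\frac{\gamma^K\,\mathrm d\gamma}{(1+(\gamma-1)p)^m}\le\log(2\Gamma-1).
\end{equation}
When $K=m-1$, the integral is equivalent to $p^{-m}\log\Gamma$ as $\Gamma\to\infty$. This gives the first bound in \eqref{eq:tuned}.

For the second bound, take $\log\Gamma=4t/m$. The right-hand side of \eqref{eq:shell} is at most $2\log\Gamma=8t/m$. On the event $K+1\ge mp+t$, the substitution $\gamma=\exp(x)$ and \eqref{eq:hoeff} show that the integral is at least
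\[
\int_0^{4t/m}\exp\Bigl(tx-\frac{mx^2}8\Bigr)\mathrm dx
\ge\int_0^{4t/m}\Bigl(1-\frac{mx}{4t}\Bigr)\exp\Bigl(tx-\frac{mx^2}8\Bigr)\mathrm dx=\frac{\exp(z)-1}t .
\]
The probability of this event is thus at most $8t^2/\bigl(pm(\exp(z)-1)\bigr)$, as claimed. \qed

\section{Proof of the results in Section~\ref{sec:radius}}

\subsection{Proof of Theorem~\ref{th:radius}}\label{app:radius}

Almost every $\by$ is interior to a cell. There, the Jacobian matrix of $\by\mapsto\us$ is $\bQ$, and $\ker\bQ=\cV$. For $\by\notin\cU$ this was shown after \eqref{eq:cone}. For almost every $\by\in\cU$, both spaces are $\{\mathbf 0\}$.

Fix $i$ and write $\by=\by_\perp+t\ba_i$, where $\by_\perp$ is orthogonal to $\ba_i$. Then $t$ is standard Gaussian and independent of $\by_\perp$. Let $\psi(t)=\ba_i\T\us$, for fixed $\by_\perp$. Projections onto convex sets are monotone and nonexpansive, so $\psi$ is nondecreasing and Lipschitz. For almost every $(\by_\perp,t)$,
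\[
\psi'(t)=\ba_i\T\bQ\ba_i=\dist(\ba_i,\cV)^2 .
\]
The density of $t$ is at most $1/\sqrt{2\pi}$. Hence
\[
\E\bigl[\dist(\ba_i,\cV)^2\,\ind\{|\ba_i\T\us|\le2r\}\bigm|\by_\perp\bigr]
\le\frac1{\sqrt{2\pi}}\int_\R\psi'(t)\,\ind\{|\psi(t)|\le2r\}\,\mathrm dt\le\frac{4r}{\sqrt{2\pi}} .
\]
Summing over $i$ gives \eqref{eq:near}.

For each atom, $1=\dist(\ba_i,\cV)^2+\|(\bI-\bQ)\ba_i\|_2^2$. The sum of the last term over all atoms is at most $\|\A\|^2\dim\cV\le\|\A\|^2(K+1)$. Summing over the undetected atoms, and using \eqref{eq:missed}, \eqref{eq:near} and Theorem~\ref{th:ratio}(i), yields \eqref{eq:frame}.

Finally, at most $\nu_\delta(K+1)$ atoms lie at distance less than $\delta$ from $\cV$. Every other undetected atom contributes at least $\delta^2$ to the sum in \eqref{eq:near}. This yields \eqref{eq:profile}. \qed

\subsection{Proof of Theorem~\ref{th:random}}\label{app:random}

We use the following elementary small-ball bound.

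\begin{lemma}\label{lem:small}
Let $X>0$ have finite mean $\mu$, and assume that $G(x)=\Pb(X>x)$ is log-concave. Then $\Pb(X\le x)\le x/\mu$ for all $x>0$.
\end{lemma}

\begin{proof}
The claim is clear if $G(x)\in\{0,1\}$. Otherwise write $G(x)=\exp(-a)$ with $a>0$. Since $G(0)=1$, log-concavity gives $G(t)\le\exp(-at/x)$ for $t\ge x$. Using $a\ge1-\exp(-a)$, we get
\[
\mu=\int_0^\infty G(t)\,\mathrm dt\le x\Bigl(1+\frac{\exp(-a)}a\Bigr)\le\frac x{1-\exp(-a)} .\qedhere
\]
\end{proof}

Fix a nonzero $\bsig\in\{-1,0,1\}^n$. Let $\cJ_0$ be its set of zeros, $q=n-\card(\cJ_0)$, $\bs=\A\bsig$, and $\bb_i=\bsig(i)\ba_i$ for $i\notin\cJ_0$. Let $\bu_{\bsig}$ be the projection of $\by$ onto
\[
\{\bu:\bs\T\bu+\|\A_{\cJ_0}\T\bu\|_1\le\lambda\},
\]
which is the dual feasible set of the squeezed problem of \cite{EH}. Note that $\bu_{\bsig}$ depends only on $(\A_{\cJ_0},\bs)$.

This set coincides with $\cU$ near any $\bu$ with $\sign(\A\T\bu)=\bsig$, and being the projection of $\by$ onto a convex set is a local property. Hence the event
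\[
\mathcal E_{\bsig}\triangleq\{\lambda<\lmax(\by),\ \sign(\A\T\us)=\bsig\}
\]
occurs if and only if
\begin{equation}\label{eq:event}
\bu_{\bsig}\ne\by,\qquad\A_{\cJ_0}\T\bu_{\bsig}=\mathbf 0,\qquad\bb_i\T\bu_{\bsig}>0\ \text{ for all }i\notin\cJ_0 ,
\end{equation}
and in that case $\us=\bu_{\bsig}$.

The density of the atoms is even, so the $\bb_i$ are independent and identically distributed. They are also independent of $\A_{\cJ_0}$. Given $(\A_{\cJ_0},\bs)$, they thus have a permutation-invariant log-concave density on the affine space $\{\sum_i\bb_i=\bs\}$, which is a single point if $q=1$. The first two conditions in \eqref{eq:event} depend only on $(\A_{\cJ_0},\bs)$. The third restricts the $\bb_i$ to a convex permutation-invariant set. Their law therefore remains log-concave and permutation-invariant after conditioning further on $\mathcal E_{\bsig}$.

Under this conditional law, the $q$ variables $X_i=\bb_i\T\bu_{\bsig}=|\ba_i\T\us|$ are positive and identically distributed, and they sum to $\lambda$. Each has mean $\lambda/q$. Their survival functions are log-concave, because marginals of log-concave functions are log-concave \cite{Prekopa}. By Lemma~\ref{lem:small}, the conditional expectation of $\card\{i\notin\cJ_0:X_i\le\rho\}$ is at most $q^2\rho/\lambda\le n^2\rho/\lambda$. The events $\mathcal E_{\bsig}$ partition $\{\lambda<\lmax(\by)\}$, which proves \eqref{eq:margins}.

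Lastly, $\krank(\A)=m$ almost surely. When $\lambda<\lmax(\by)$, Lemma~\ref{lem:face}(i) and \eqref{eq:missed} give
\[
M\le K+\card\{i:0<|\ba_i\T\us|\le2\rho\}.
\]
If the atoms are spherical, $\A$ has the law of $\mathbf R\A$ for an independent uniform orthogonal matrix $\mathbf R$. Theorem~\ref{th:ratio}(i), applied to $(\A,\mathbf R\T\by)$ conditionally on $\A$, gives $\E K\le(m-1)\,\E p(\by)$. Together with \eqref{eq:margins}, this proves \eqref{eq:gauss}. \qed

\end{document}
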